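\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym,amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cy}{\mathcal{C}}

\title{The Value of Staging Venture Capital Investments in a L\'evy Model:\\
Sharp Bounds for $k$ Financing Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much an investor can lose by financing a start-up in a few rounds instead of continuously. The value of the company is driven by an arbitrary L\'evy process, and the proceeds come from an initial public offering (IPO), from dividends, or from both. In the first problem the budget bounds the expected discounted outlay and policies may be randomized. We prove that the optimal proceeds with $k$ rounds are at least $\rho_k$ times the optimal proceeds when capital is supplied just in time, by reflection at zero. Here $\rho_1=1-1/e$, $\rho_2\approx0.736$, $\rho_3\approx0.788$ and $1-\rho_k\sim2/k$. Every $\rho_k$ is best possible, already in the jump diffusion model of Bayraktar and Egami. Without downward jumps, the rounds can be taken to be universal multiples of the budget. In the second problem any number of arbitrarily dependent companies share one budget, measured in present value. We assume that proceeds are not reinvested and that spare cash fetches no more inside a company than outside. Deterministic up-front investment then secures $1/2$ of the optimal wealth of the fund, and $1-1/e$ of it if there are no downward jumps. These constants are also best possible.
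\end{abstract}

\noindent{\small Key words: Venture capital, staged financing, capital injections, dividends, singular control, impulse control, L\'evy processes, sharp inequalities.\\
JEL Classification: G24, G32, C61.\\
Mathematics Subject Classification (2020): Primary: 93E20, Secondary: 60G51, 60K05.}

\section{Introduction}

Venture capital reaches a start-up in a small number of rounds; see Gompers \cite{G}. Control models usually let the investor do something much finer, namely cover each shortfall at the moment it appears. This is the case in the model of Bayraktar and Egami \cite{BE}, which is our starting point. They describe a fund that gives each company a budget and takes part in second and third rounds. They then solve two problems for one company whose value is a diffusion with exponential upward jumps. In the ``IPO problem'' the value is reflected by continuous infusions until the company is sold. In the ``harvesting problem'' the company pays dividends and gets no money after the initial investment. The financing they describe lies between these two extremes. We ask how far apart the extremes can be, and how much of the gap each further round closes.

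Let $\xi$ be a real-valued L\'evy process with $\xi_0=0$. We assume nothing about its jumps or its moments. The value of the company is
\begin{equation}\label{eq:X}
X_t=\xi_t+Z_t-D_t ,
\end{equation}
in which $Z$ is the cumulative investment, including the initial investment $Z_0$, and $D$ is the cumulative dividend. The model solved in \cite{BE} is
\begin{equation}\label{eq:BE}
\xi_t=\mu t+\sigma W_t+J_t,
\end{equation}
where $W$ is a Brownian motion and $J$ is an independent compound Poisson process with rate $\lambda$ and exponential jumps of mean $1/\eta$.

Much is now known about each extreme. Avram et al.\ \cite{APP} treat dividends with and without capital injections for spectrally negative processes, and Bayraktar et al.\ \cite{BKY} solve both problems for spectrally positive ones. Noba \cite{N} allows two-sided jumps when injections are mandatory. Optional injections are studied by L{\o}kka and Zervos \cite{LZ} for Brownian motion, and by Gajek and Kuci\'nski \cite{GK} and Loeffen and Palmowski \cite{LP} for spectrally negative processes under conditions on the jumps. Closest to our formulation are Junca et al.\ \cite{JMP}, who bound the expected discounted injections in the spectrally negative case. These papers identify the optimal policy for one company under a given form of financing. The finance literature on staging, for example Neher \cite{Ne} and Bergemann et al.\ \cite{BHP}, is concerned with incentives and learning. We know of no earlier bound on the value of staging that is uniform over L\'evy models.

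We call our first problem the ``staging problem''. The investor maximizes expected discounted proceeds subject to a bound on the expected discounted outlay, and may randomize. Theorem~\ref{thm:main} shows that the value with $k$ rounds is at least $\rho_k$ times the value with reflection at zero, where
\begin{equation}\label{eq:rho-var}
\rho_k=1-\max_{u\ge0}\frac{L^{k}(u)}{1+u},\qquad L(u)\triangleq\log(1+u),
\end{equation}
and $L^k$ is the $k$-th iterate of $L$. No $\rho_k$ can be improved, even within (\ref{eq:BE}). If $\xi$ has no downward jumps, the guarantee is met by a fixed schedule of increasing rounds that depends only on $k$ and the budget. For three rounds the schedule is about $0.405$, $0.499$ and $0.647$ times the budget.

In the second problem, the ``fund problem'', $n$ dependent companies draw on one reserve. Even in the Markovian case this is a finite-fuel problem of control and stopping in dimension $n+1$. Suppose that proceeds are not reinvested and that spare cash fetches no more inside a company than outside. Theorem~\ref{thm:fund} shows that a fund which makes all its investments at time zero, without randomizing them, keeps $1/2$ of the optimal wealth. It keeps $1-1/e$ if there are no downward jumps. In general it keeps $1-1/e$ up to the net value of a single company.

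Optimal policies are not known explicitly in this generality, and the proofs do not use them. We cut a policy into cycles at times when the value is zero, and repeat one cycle independently. The capital that this consumes has a compound geometric law. Lowering all the financing levels by one random amount turns this law into an exact exponential, and the problem becomes deterministic. Several ingredients are classical. The law of the random shift is that of the limiting deficit at ruin in the Cram\'er case; see e.g.\ Schmidli \cite{S}. The recursion for the round sizes is the inspection recursion of Barlow et al.\ \cite{BHPr} for an exponential lifetime and free inspections. The factor $1/2$ rests on the lower half of Erickson's renewal estimate \cite{E}. Comparing a static policy with a relaxation in which the budget holds on average is a familiar device in stochastic optimization, and so is the constant $1-1/e$; see Dean et al.\ \cite{DGV} and Agrawal et al.\ \cite{ADSY}.

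Section 2 treats the staging problem. We prove a verification lemma, construct a candidate policy, verify the bounds and show that they are sharp. Section 3 treats the fund problem and draws a consequence for the dividend problem with capital injections. Section 4 contains concluding remarks.

\section{The Staging Problem}

\subsection{Problem Description}

Fix the law of $\xi$, a discount rate $\alpha>0$, a dividend weight $\beta\ge0$, and a non-decreasing exit reward $h:\R\to[0,\infty)$ that vanishes on $(-\infty,0)$.

A \emph{policy} consists of a filtered probability space satisfying the usual conditions, a L\'evy process $\xi$ relative to the filtration with the given law, a stopping time $\tau$, and adapted, finite, non-decreasing, right-continuous processes $Z$ and $D$. These start from $Z_{0-}=D_{0-}=0$ and are constant after $\tau$. We require that the process (\ref{eq:X}) satisfy
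\begin{equation}\label{eq:adm}
X_t\ge0\quad\text{whenever $t<\tau$ or $\Delta D_t>0$}.
\end{equation}
At time $\tau$ the company is sold, or written off if $X_\tau<0$. The $\sigma$-field $\F_0$ need not be trivial, so policies may be randomized. The discounted proceeds and the discounted outlay are
\begin{equation}
G\triangleq\beta\int_{[0,\infty)}e^{-\alpha t}dD_t+e^{-\alpha\tau}h(X_\tau),\qquad
K\triangleq\int_{[0,\infty)}e^{-\alpha t}dZ_t .
\end{equation}
Here and below, a term discounted from an infinite time is zero. The rewards of \cite{BE} are $\beta=0$, $h(x)=rx^+$ for the IPO problem and $\beta=1$, $h=0$ for the harvesting problem.

We compare three ways of financing the company.
\begin{itemize}
\item A policy is \emph{reflecting} if $dZ$ is carried by $\{t:X_t=0\}$ and $Z$ and $D$ never jump together. Capital then arrives exactly when it is needed.
\item A policy has \emph{$k$ rounds} if $Z$ is a step function with at most $k-1$ jumps in $(0,\infty)$. The investment at time zero counts as the first round.
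\item A policy is \emph{up-front with investment $b$} if $Z\equiv b$ on $[0,\infty)$.
\end{itemize}
For a budget $b\ge0$ the corresponding values, in $[0,\infty]$, are
\begin{align*}
\overline V(b)&\triangleq\sup\{\E G:\ \text{reflecting policies with }\E K\le b\},\\
V_k(b)&\triangleq\sup\{\E G:\ \text{$k$-round policies with }\E K\le b\},\\
V(b)&\triangleq\sup\{\E G:\ \text{up-front policies with investment }b\}.
\end{align*}
For the harvesting reward, $V$ is the value function of de Finetti's dividend problem. Infusions that are not reflecting are covered in Section 3.

\subsection{A Lower Bound for $k$ Rounds}

\subsubsection{Verification Lemma}

\begin{lemma}\label{lem:restart}
Consider a reflecting policy, let $\delta>0$, and put $T\triangleq\inf\{t\ge0:Z_t\ge\delta\}$. Then $Z_0=D_0=0$ and $T>0$. Almost surely on $\{T<\infty\}$,
\[
T\le\tau,\qquad X_T=0,\qquad \Delta D_T=0 .
\]
If $\xi$ has no downward jumps, then also $Z_T=\delta$ on this event.
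\end{lemma}

\begin{proof}
At a jump of $Z$ we have $X_t=0$ and $\Delta D_t=0$, so that $X_{t-}+\Delta\xi_t=-\Delta Z_t<0$, with the convention $X_{0-}=\Delta\xi_0=0$. This is impossible at $t=0$, and it is impossible at every $t$ if $\xi$ has no downward jumps. Hence $Z_0=0$, $T>0$, and the last claim holds. Since $X_0=-D_0$, condition (\ref{eq:adm}) gives $D_0=0$.

Let $T<\infty$. Then $T\le\tau$, because $Z$ is constant after $\tau$. If $\Delta Z_T>0$, the other two claims hold by definition. If $\Delta Z_T=0$, then $dZ$ charges $(t,T)$ for every $t<T$, so $X_{T-}=0$. On this event the times at which $Z$ reaches $\delta-1/n$ are smaller than $T$ and increase to $T$. Quasi-left-continuity of $\xi$ gives $\Delta\xi_T=0$. Thus $X_T=-\Delta D_T$, and both vanish by (\ref{eq:adm}).
\end{proof}

We call the part of a reflecting policy up to time $T$ a \emph{$\delta$-cycle}, and we call $Z_T$ its \emph{capital call}. A cycle is summarized by its expected proceeds and by the discounted law of its call:
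\begin{equation}
\begin{split}
g&\triangleq\E\Big[\beta\int_{[0,T)}e^{-\alpha t}dD_t+e^{-\alpha\tau}h(X_\tau)1_{\{\tau<T\}}\Big],\\
\nu(dy)&\triangleq\E\big[e^{-\alpha T};\,Z_T\in dy\big].
\end{split}
\end{equation}
The measure $\nu$ lives on $[\delta,\infty)$ and has total mass $|\nu|<1$. Let $\Cy_\delta$ be the set of all pairs $(g,\nu)$ that arise in this way. It is convex, since one may choose between two policies by tossing a coin at time zero.

\begin{lemma}\label{lem:ver}
Let $\delta>0$ and $w,s\ge0$. Suppose that
\begin{equation}\label{eq:ver}
g\le w(1-|\nu|)+s\int y\,\nu(dy)
\end{equation}
for every $(g,\nu)\in\Cy_\delta$ for which the integral is finite. Then $\overline V(b)\le w+sb$ for all $b\ge0$.
\end{lemma}

\begin{proof}
Take a reflecting policy with $\E K\le b$. Set $T_0=0$ and $T_{j+1}=\inf\{t:Z_t\ge Z_{T_j}+\delta\}$, with $T_{j+1}=\infty$ if $T_j=\infty$. Since $Z$ is finite, $T_j\to\infty$. Write $e_j=\E e^{-\alpha T_j}$, and let $G_j$ be the part of $G$ collected during $[T_j,T_{j+1})$.

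Suppose that $e_j>0$, and that $T_j\le\tau$ and $X_{T_j}=0$ on $\{T_j<\infty\}$. Consider the probability measure with the $\F_{T_j}$-measurable density $e^{-\alpha T_j}/e_j$, and the filtration $(\F_{T_j+t})_{t\ge0}$. By the strong Markov property, the increments of $\xi$, $Z$ and $D$ after $T_j$, together with $\tau-T_j$, form a reflecting policy on this space. Lemma~\ref{lem:restart} shows that the supposition on $T_j$ passes to $T_{j+1}$. Applying (\ref{eq:ver}) to the first cycle of the shifted policy gives
\begin{align*}
\E G_j&\le w(e_j-e_{j+1})+s\,\E\big[e^{-\alpha T_{j+1}}(Z_{T_{j+1}}-Z_{T_j})\big]\\
&\le w(e_j-e_{j+1})+s\,\E\int_{(T_j,T_{j+1}]}e^{-\alpha t}dZ_t .
\end{align*}
This is trivial when $e_j=0$. Summing over $j$ yields $\E G\le w+s\,\E K$.
\end{proof}

\subsubsection{Construction of a Candidate Policy}

We begin with the sizes of the rounds. Fix $k\ge1$ and define $0<a_1<\dots<a_k$, with partial sums $A_i=a_1+\dots+a_i$ and $A_0=0$, by
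\begin{equation}\label{eq:a}
a_{i+1}=e^{a_i}-1,\qquad a_1=e^{-A_{k-1}} .
\end{equation}
There is exactly one solution, because under the recursion $a_1e^{A_{k-1}}$ increases continuously from $0$ to $\infty$ with $a_1$. Put
\begin{equation}\label{eq:rho}
\rho_k\triangleq1-e^{-A_k}.
\end{equation}
Table~\ref{tab} lists the first few cases.

\begin{table}[h]
\centering
\begin{tabular}{c|l|c}
$k$ & $a_1,\dots,a_k$ & $\rho_k$\\ \hline
1 & 1 & 0.632\\
2 & 0.567,\ 0.763 & 0.736\\
3 & 0.405,\ 0.499,\ 0.647 & 0.788\\
4 & 0.318,\ 0.374,\ 0.454,\ 0.574 & 0.821
\end{tabular}
\caption{\small The schedule (\ref{eq:a}) and the constant (\ref{eq:rho}), to three decimals.}\label{tab}
\end{table}

\begin{lemma}\label{lem:schedule}
The schedule satisfies
\begin{equation}\label{eq:unit}
\sum_{i=1}^k a_ie^{-A_{i-1}}=1 .
\end{equation}
Moreover, (\ref{eq:rho-var}) holds, and $k(1-\rho_k)\to2$ as $k\to\infty$.
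\end{lemma}

\begin{proof}
For $i\ge2$ we have $a_ie^{-A_{i-1}}=e^{-A_{i-2}}-e^{-A_{i-1}}$. So the sum equals $a_1+1-e^{-A_{k-1}}=1$.

The function $L^k(u)/(1+u)$ vanishes at $0$ and at $\infty$. Let $u>0$ be a maximizer and set $a_i=L^{k+1-i}(u)$. These numbers obey the recursion in (\ref{eq:a}). Also $L^k(u)/(1+u)=a_1e^{-a_k}$, and the chain rule gives $(L^k)'(u)=e^{-A_k}$. The first order condition says that these two quantities are equal, which is the second equation in (\ref{eq:a}). This proves (\ref{eq:rho-var}).

For each $u>0$ the iterates $L^k(u)$ decrease to $0$. Since $1/L(v)-1/v\to1/2$ as $v\downarrow0$, it follows that $kL^k(u)\to2$. Hence $\liminf k(1-\rho_k)\ge2/(1+u)$ for every $u>0$. On the other hand, $L^k$ is increasing and concave with $L^k(0)=0$, so $L^k(u)\le(1+u)L^k(1)$. This gives $\limsup k(1-\rho_k)\le2$.
\end{proof}

The candidate policy repeats one cycle and pays for it in advance. For a measure $\pi$ on $(0,\infty)$ with mass $p<1$, let $S_\pi$ denote a random variable with the compound geometric law $(1-p)\sum_{j\ge0}\pi^{*j}$. Its mean is $\int y\,\pi(dy)/(1-p)$.

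\begin{lemma}\label{lem:cand}
Let $(g,\nu)\in\Cy_\delta$, let $\pi\le\nu$ be a measure with mass $p$, and let $c_1\le\dots\le c_k$ be real numbers with $c_k\ge0$. There is a $k$-round policy such that
\begin{align}
\E G&\ge\frac{g}{1-p}\,\P(S_\pi\le c_k),\label{eq:candG}\\
\E K&\le\delta+c_1+\sum_{i=1}^{k-1}(c_{i+1}-c_i)\,\P(S_\pi>c_i).\label{eq:candK}
\end{align}
For $k=1$ the policy is up-front with investment $\delta+c_1$.
\end{lemma}

\begin{proof}
Place independent copies of the cycle end to end. Their lengths are positive and identically distributed, so they fill the time axis. By the strong Markov property, the concatenated noise is a L\'evy process with the given law in the concatenated filtration. Let $Y_j$ be the call of the $j$-th copy, and put $\Sigma_j=Y_1+\dots+Y_j$ and $\Sigma_0=0$. If the $j$-th copy ends, we \emph{accept} it with probability $(d\pi/d\nu)(Y_j)$.

The investor runs cycle $j+1$ if the first $j$ cycles have ended and been accepted, and $\Sigma_j\le c_k$. During that cycle she keeps her cumulative investment at
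\begin{equation}\label{eq:level}
Z=\delta+\min\{c_i:\ c_i\ge\Sigma_j\}.
\end{equation}
She imitates the dividends of the copy, and its exit if that comes strictly before the end of the cycle. If a cycle ends and the next one is not run, she exits at that moment with no further investment or dividend.

By Lemma~\ref{lem:restart}, the $j$-th completed cycle changes $\xi-D$ by exactly $-Y_j$ and pays no dividend at its end. Before its end, a copy has used less than $\delta$ of capital. So during cycle $j+1$ the investor's $X$ exceeds that of the copy by at least $Z-\Sigma_j-\delta\ge0$. Therefore (\ref{eq:adm}) holds, and since $h$ is non-decreasing she collects at least the proceeds of the copy. The process $Z$ takes at most $k$ values.

The discounted probability that cycle $j+1$ is run with $\Sigma_j\in dy$ is $\pi^{*j}(dy)$ for $y\le c_k$. Hence $\E G\ge g\sum_j\pi^{*j}[0,c_k]$, which is (\ref{eq:candG}).

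For the outlay, write (\ref{eq:level}) as $\delta+c_1$ plus those increments $c_{i+1}-c_i$ for which $\Sigma_j>c_i$. If $c_i<0$, the increment is paid at time zero, and $\P(S_\pi>c_i)=1$. If $c_i\ge0$, it can only be paid at the end of an accepted cycle $j+1$ with $\Sigma_j\le c_i<\Sigma_{j+1}$. The discounted probability of this is at most
\[
\sum_{j\ge0}\Big(p\,\pi^{*j}[0,c_i]-\pi^{*(j+1)}[0,c_i]\Big)=1-(1-p)\sum_{j\ge0}\pi^{*j}[0,c_i]=\P(S_\pi>c_i).
\]
This proves (\ref{eq:candK}).
\end{proof}

The law of $S_\pi$ depends on the model in a complicated way. The next lemma supplies the random shift that removes this dependence. It is essential below that the shift is no larger than the largest call.

\begin{lemma}\label{lem:exp}
Let $\pi$ be a measure on $(0,\ell]$ with mass $p\in(0,1)$, and let $R>0$ solve $\int e^{Ry}\pi(dy)=1$. There is a random variable $O$ with values in $[0,\ell]$, independent of $S_\pi$, such that $O+S_\pi$ is exponential with rate $R$.
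\end{lemma}

\begin{proof}
Define
\[
f(u)=\frac{R}{1-p}\int_{(u,\ell]}e^{R(y-u)}\pi(dy),\qquad 0\le u\le\ell ,
\]
and let $\hat\pi(\theta)=\int e^{-\theta y}\pi(dy)$. By Fubini's theorem, for $\theta\ge0$,
\[
\int_0^\ell e^{-\theta u}f(u)\,du=\frac{R}{1-p}\int\frac{e^{Ry}-e^{-\theta y}}{R+\theta}\,\pi(dy)
=\frac{R}{R+\theta}\cdot\frac{1-\hat\pi(\theta)}{1-p}.
\]
Taking $\theta=0$ shows that $f$ is a probability density. Let $O$ have this density. The last factor is the reciprocal of $\E e^{-\theta S_\pi}$, so $O+S_\pi$ has Laplace transform $R/(R+\theta)$.
\end{proof}

\subsubsection{Verification of the Bounds}

Let $\widehat V_k(b)$ be the supremum of $\E G$ over the $k$-round policies with $\E K\le b$ in which $Z_0=a_1b$ and the $i$-th round, if it takes place, has size $a_ib$. Thus $\widehat V_k\le V_k$ and $\widehat V_1=V$.

\begin{theorem}\label{thm:main}
For every L\'evy process $\xi$, all $\alpha,\beta,h$ as above, every $b>0$ and every $k\ge1$:
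\begin{enumerate}
\item[(i)] $V_k(b)\ge\rho_k\overline V(b)$.
\item[(ii)] If $\xi$ has no downward jumps, then $\widehat V_k(b)\ge\rho_k\overline V(b)$. In particular, $V(b)\ge(1-1/e)\overline V(b)$.
\item[(iii)] $\overline V(c)\le(1+c/b)V(b)$ for all $c\ge0$. In particular, $V(b)\ge\overline V(b)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\rho=\rho_k$. In the three parts we may assume that $V_k(b)$, $\widehat V_k(b)$ and $V(b)$, respectively, are finite.

(i) The function $V_k$ is non-negative and non-decreasing on $[0,\infty)$, and it is concave by randomization. So there are $w_0,s_0\ge0$ such that
\begin{equation}\label{eq:support}
V_k(c)\le\rho(w_0+s_0c)\quad\text{for all }c\ge0,\quad\text{with equality at }c=b .
\end{equation}
Fix $s>s_0$ and $\delta>0$, and put
\[
w=w_0+s\delta,\qquad \ell=w/s .
\]
Let $(g,\nu)\in\Cy_\delta$. Let $\pi$ be the restriction of $\nu$ to $(0,\ell]$, let $p$ be its mass, and write $S=S_\pi$. We claim that
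\begin{equation}\label{eq:claim}
\frac{g}{1-p}\le w+s\,\E S .
\end{equation}

To prove this, we first observe that for \emph{all} real $c_1\le\dots\le c_k$,
\begin{equation}\label{eq:key}
\frac{g}{1-p}\,\P(S\le c_k)\le\rho w+\rho s\Big[c_1+\sum_{i=1}^{k-1}(c_{i+1}-c_i)\P(S>c_i)\Big],
\end{equation}
provided only that $c_k\ge-\ell$. For $c_k\ge0$ this follows from Lemma~\ref{lem:cand} and (\ref{eq:support}), and it shows that $g<\infty$. For $-\ell\le c_k<0$ the left side is zero and the bracket equals $c_k$, so the right side is at least $\rho(w-s\ell)=0$.

If $p=0$, then (\ref{eq:key}) with all $c_i=0$ gives (\ref{eq:claim}). If $p>0$, take $R$ and $O$ from Lemma~\ref{lem:exp}, and apply (\ref{eq:key}) conditionally on $O$ to the levels
\[
c_i=A_i/R-O .
\]
This is allowed because $O\le\ell$. Since $O+S$ is exponential with rate $R$, the unconditional probability of $\{S>c_i\}$ is $e^{-A_i}$. So the left side of (\ref{eq:key}) has expectation $\rho g/(1-p)$. By (\ref{eq:unit}), the bracket has expectation
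\[
\frac1R\sum_{i=1}^ka_ie^{-A_{i-1}}-\E O=\frac1R-\E O=\E S .
\]
Dividing by $\rho$ gives (\ref{eq:claim}).

Since $w<sy$ for $y>\ell$, it follows from (\ref{eq:claim}) that
\[
g\le w(1-|\nu|)+w\,\nu(\ell,\infty)+s\int_{(0,\ell]}y\,\nu(dy)\le w(1-|\nu|)+s\int y\,\nu(dy).
\]
Lemma~\ref{lem:ver} now gives $\overline V(b)\le w_0+s\delta+sb$. Let $\delta\downarrow0$ and $s\downarrow s_0$, and use the equality in (\ref{eq:support}).

(ii) Put $M=\widehat V_k(b)/\rho$. Fix $b'\in(0,b)$ and $0<\delta\le(b-b')a_1$. By Lemma~\ref{lem:restart}, for $(g,\nu)\in\Cy_\delta$ the measure $\nu$ is an atom at $\delta$ of some mass $q$. Let $\pi$ be the atom at $\delta$ of mass $p=\min\{q,e^{-\delta/b'}\}$, and let $c_i=bA_i-\delta$. Then $c_i\ge b'A_i$, so
\[
\P(S_\pi>c_i)=p^{\lfloor c_i/\delta\rfloor+1}\le e^{-c_i/b'}\le e^{-A_i}.
\]
Each call equals $\delta$, which is less than every gap $c_{i+1}-c_i$. So the policy (\ref{eq:level}) skips no level, and its rounds have sizes $a_1b,a_2b,\dots$. By Lemma~\ref{lem:cand} and (\ref{eq:unit}), it has $\E K\le b$ and $\E G\ge\rho g/(1-p)$. Therefore
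\[
g\le M(1-p)\le M\max\{1-q,\ \delta/b'\}.
\]
As the cycle varies, the points $\big(g-M(1-q),\,g-M\delta/b'\big)$ thus form a convex subset of $\R^2$ that misses the open positive quadrant. By separation there is $\theta\in[0,1]$ such that every cycle satisfies
\[
g\le M\theta(1-q)+M(1-\theta)\delta/b' .
\]
This is (\ref{eq:ver}) with $s=M(1-\theta)/b'$ and $w=M\theta+s\delta$. Lemma~\ref{lem:ver} gives $\overline V(b)\le M(b+\delta)/b'$. Let $\delta\downarrow0$ and then $b'\uparrow b$.

(iii) Fix $\delta\in(0,b)$, put $\ell=b-\delta$, and let $(g,\nu)\in\Cy_\delta$. Lemma~\ref{lem:cand} with $k=1$, $\pi=\nu$ and $c_1=\ell$ gives $V(b)\ge gN$, where $N=\sum_{j\ge0}\nu^{*j}[0,\ell]$. Let $Y_1,Y_2,\dots$ be independent with law $\nu$, the missing mass being placed at $\infty$. Then $N$ is the mean number of terms needed for their sum to exceed $\ell$. At that moment the sum of the $Y_j\wedge\ell$ is at least $\ell$. By Wald's identity,
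\[
\ell\le N\,\E[Y_1\wedge\ell]\le N\Big(\ell(1-|\nu|)+\int y\,\nu(dy)\Big).
\]
So (\ref{eq:ver}) holds with $w=V(b)$ and $s=V(b)/\ell$. Apply Lemma~\ref{lem:ver} and let $\delta\downarrow0$.
\end{proof}

\subsection{Optimality of the Constants}\label{sec:sharp}

In this subsection the reward is either that of the harvesting problem or that of the IPO problem. In the latter all values are proportional to $r$, so we take $r=1$. To \emph{cash out} means to collect $X_t$, by a last dividend or by a sale, and to exit. The worst case turns out to be a company that waits for a rare and large breakthrough.

\begin{proposition}\label{prop:sharp}
In the model (\ref{eq:BE}), fix $\alpha$, $\mu$ and $\sigma\ge0$, with $\sigma>0$ or $\mu<0$. Let $\gamma_0$ be the positive root of $\sigma^2\gamma^2/2-\mu\gamma=\alpha$, and let $b=1/\gamma_0$. Then for every $k\ge1$,
\[
\limsup_{\lambda\downarrow0}\ \limsup_{\eta\downarrow0}\ \frac{V_k(b)}{\overline V(b)}\le\rho_k .
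\]
Hence $\rho_k$ cannot be increased in parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Reflect $\mu t+\sigma W_t$ at zero until the first jump of $J$, and then cash out. Reflecting this process forever has expected discounted cost $1/\gamma_0$, because minus its infimum up to an independent exponential time of rate $\alpha$ is exponential with rate $\gamma_0$. Thus
\begin{equation}\label{eq:lower}
\overline V(b)\ge\frac{\lambda}{(\alpha+\lambda)\eta}.
\end{equation}
If $\sigma=0$, this policy even satisfies $K\le b$ almost surely.

Now take any $k$-round policy with $\E K\le b$. There are no downward jumps, so (\ref{eq:adm}) gives $X\ge0$ up to and including $\tau$. Integrating $e^{-\alpha t}X_t$ by parts, we get $G\le K+\int_{[0,\tau]}e^{-\alpha t}d\xi_t$, and hence
\begin{equation}\label{eq:upper}
\E G\le\E K+\frac{\mu+\lambda/\eta}{\alpha}\big(1-\E e^{-\alpha\tau}\big).
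\end{equation}

It remains to bound the lifetime of the company. Let $\gamma>0$ solve
\[
\sigma^2\gamma^2/2-\mu\gamma-\lambda\gamma/(\eta+\gamma)=\alpha ,
\]
so that $e^{-\alpha t-\gamma\xi_t}$ is a martingale. Then $\gamma_0\le\gamma\le\gamma_\lambda$, where $\gamma_\lambda$ is defined like $\gamma_0$ with $\alpha+\lambda$ in place of $\alpha$. Let $n(t)$ be the number of rounds in $[0,t]$, put $a_{k+1}=e^{a_k}-1$, and define
\[
M_t=(1+a_{n(t)+1})\,e^{-\alpha t-\gamma X_t}+\gamma\int_{[0,t]}e^{-\alpha u}dZ_u,\qquad M_{0-}=1+a_1 .
\]
The noise contributes a local martingale to $M$, and dividends increase $M$. When jumps coincide, we apply first the jump of $\xi$, then the round, then the dividend. Suppose that the $i$-th round has size $y/\gamma$ and is received at time $t$ in the state $x=X_{t-}+\Delta\xi_t\ge0$. Since $1+a_{i+1}=e^{a_i}$ and $e^{a_i-y}\ge1+a_i-y$, the round changes $M$ by
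\[
e^{-\alpha t}\Big[y+e^{-\gamma x}\big(e^{a_i-y}-1-a_i\big)\Big]\ge e^{-\alpha t}y\,(1-e^{-\gamma x})\ge0 .
\]
So $M_{t\wedge\tau}$ is a local submartingale. It lies between $0$ and the integrable variable $e^{a_k}+\gamma K$. Letting $t\to\infty$, we obtain
\[
1+a_1\le e^{a_k}\,\E e^{-\alpha\tau}+\gamma b .
\]
By (\ref{eq:a}) and (\ref{eq:rho}), $a_1e^{-a_k}=1-\rho_k$. Therefore $1-\E e^{-\alpha\tau}\le\rho_k+\gamma_\lambda/\gamma_0-1$. Together with (\ref{eq:lower}) and (\ref{eq:upper}), this gives
\[
\limsup_{\eta\downarrow0}\frac{V_k(b)}{\overline V(b)}\le\frac{\alpha+\lambda}{\alpha}\Big(\rho_k+\frac{\gamma_\lambda}{\gamma_0}-1\Big),
\]
and the right side tends to $\rho_k$ as $\lambda\downarrow0$.
\end{proof}

With downward jumps, a deterministic investment can fall just short of a loss. This lowers the constant from $1-1/e$ to $1/2$.

\begin{proposition}\label{prop:half}
For every $\varepsilon>0$ there are a compound Poisson process $\xi$ and a budget $b>0$ such that $V(b)\le(1/2+\varepsilon)\overline V(b)$, with $V(b)<\infty$ and $\overline V(b)>0$.
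\end{proposition}

\begin{proof}
By a change of the time unit we may take $\alpha=1$. Let $\xi=HN^+-N^-$, where $H>0$ and $N^+$, $N^-$ are independent Poisson processes with rates $\lambda$ and $\Lambda$. Let $b<1$.

With an up-front investment $x\le b$, the company does not survive the first jump of $\xi$ if that jump is downward. Hence $\E\int_0^\tau e^{-t}dt\le(1+\lambda)/\Lambda$. Integration by parts gives $G\le x+H\int_{[0,\tau]}e^{-t}dN^+_t$, and so
\[
V(x)\le x+H\lambda(1+\lambda)/\Lambda .
\]

Now consider the following reflecting policy. Cash out at the first upward jump. Cover the first downward jump if it occurs after time $\log(1/b)$, and write the company off at any other downward jump. Then $K\le b$ almost surely. With $\kappa=1+\lambda+\Lambda$,
\[
\E G=\frac{H\lambda}{\kappa}\Big(1+\frac{\Lambda}{\kappa}\,b^{\kappa}\Big).
\]
Let $H\to\infty$, $b\uparrow1$, $\lambda\downarrow0$ and $\Lambda\to\infty$, in this order. The ratio of the bound on $V(b)$ to $\E G$ tends to $1/2$.
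\end{proof}

\section{The Fund Problem}

\subsection{Problem Description}

A fund with capital $B>0$ finances $n$ companies. Company $i$ has its own L\'evy process $\xi^i$ and its own rewards $\beta_i$ and $h_i$. We mark its values from Section 2 with a superscript $i$. Infusions are now unrestricted. In particular, the fund may choose any initial investments and may reflect at any levels, as in \cite{BE}. Capital that is not invested keeps its value, so the expected wealth of the fund is
\begin{equation}\label{eq:wealth}
B+\sum_{i=1}^n\big(\E G_i-\E K_i\big).
\end{equation}

Throughout this section we assume that spare cash fetches no more inside a company than outside:
\begin{equation}\label{eq:N}
\beta_i\le1,\qquad h_i(x+y)\le h_i(x)+y\quad\text{for all }x,y\ge0 .
\end{equation}
The harvesting reward satisfies this. The IPO reward $rx^+$ satisfies it once proceeds are measured in units of $r$. Uninvested capital is then credited with the return $r$, which it would earn in a company that is floated as soon as it is funded.

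A \emph{fund policy} is a family of policies, one for each company, on a common filtered space. Each $\xi^i$ is a L\'evy process relative to the common filtration, and the dependence between them is otherwise arbitrary. Let $U(B)$ be the supremum of (\ref{eq:wealth}) over fund policies, and over all such dependence structures, subject to
\begin{equation}\label{eq:hard}
K_1+\dots+K_n\le B\quad\text{almost surely}.
\end{equation}
This describes a common reserve that earns interest at rate $\alpha$ and is not replenished from proceeds. A reserve that earns no interest also satisfies (\ref{eq:hard}).

Let $\overline U(B)\ge U(B)$ be the supremum of (\ref{eq:wealth}) under the weaker constraint $\sum_i\E K_i\le B$. Let $\overline U_k(B)$ be the same supremum when each company gets $k$ rounds. Finally, the value of deterministic up-front investment is
\begin{equation}
U^0(B)\triangleq\sup\Big\{B+\sum_{i=1}^n\big(V^i(b_i)-b_i\big):\ b_i\ge0,\ \sum_{i=1}^nb_i\le B\Big\}.
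\end{equation}
The last three values involve only the marginal laws of the $\xi^i$. They are available under any dependence, since separate policies can be run side by side by drawing the controls of each company, independently, from their conditional law given its own noise. In particular, $U^0(B)\le U(B)$.

\subsection{Reduction to the Staging Problem}

\begin{lemma}\label{lem:reduce}
Assume (\ref{eq:N}). For every policy with $\E K<\infty$ there is a reflecting policy such that $K'\le K$ and $G'-K'\ge G-K$ almost surely.
\end{lemma}

\begin{proof}
Keep $D$ and $\tau$, and define $Z'_t=\sup_{u\le t}(D_u-\xi_u)^+$ for $t<\tau$. At a finite $\tau$, use the same formula if $X_\tau\ge0$, and put $Z'_\tau=Z'_{\tau-}$ if $X_\tau<0$. This is a policy, $dZ'$ is carried by the zero set of $X'=\xi+Z'-D$, and $Z'\le Z$. Since $Z-Z'$ is constant after $\tau$,
\[
K-K'=\alpha\int_0^\infty e^{-\alpha t}(Z_t-Z_t')\,dt\ge e^{-\alpha\tau}(Z_\tau-Z'_\tau).
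\]
The values $X_\tau$ and $X'_\tau$ are both non-negative or both negative. So by (\ref{eq:N}) the discounted exit reward falls by at most the right side.

Finally, subtract $\sum_{u\le t}\Delta Z'_u\wedge\Delta D_u$ from both $Z'$ and $D$. This leaves $X'$ unchanged and makes the policy reflecting. It lowers the outlay by some amount and the proceeds by $\beta\le1$ times that amount.
\end{proof}

\begin{lemma}\label{lem:round}
For a one-round policy and $\varepsilon>0$, let $C=\varepsilon\lceil Z_0/\varepsilon\rceil$. Then $\E G\le\E V(C)$.
\end{lemma}

\begin{proof}
Raising the investment to $C$ preserves (\ref{eq:adm}) and does not lower $G$. Conditionally on any event $\{C=x\}\in\F_0$ of positive probability, the result is an up-front policy with investment $x$.
\end{proof}

\subsection{Verification of the Bounds}

\begin{theorem}\label{thm:fund}
Assume (\ref{eq:N}). For every $n$, all L\'evy processes $\xi^1,\dots,\xi^n$ and every $B>0$:
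\begin{enumerate}
\item[(i)] $\overline U_k(B)\ge\rho_k\overline U(B)$ for every $k\ge1$.
\item[(ii)] If no $\xi^i$ has downward jumps, then $U^0(B)\ge(1-1/e)\overline U(B)$.
\item[(iii)] $U^0(B)\ge\overline U(B)/2$.
\item[(iv)] If $\Theta\triangleq\max_i\sup_{x\ge0}(V^i(x)-x)$ is finite, then $U^0(B)\ge(1-1/e)\overline U(B)-\Theta$.
\end{enumerate}
The same inequalities therefore hold with $U(B)$ in place of $\overline U(B)$. Even in that form, and even for $n=1$, the constants in (i), (ii) and (iii) cannot be increased.
\end{theorem}

\begin{proof}
Take policies with $\sum_i\E K_i\le B$. By Lemma~\ref{lem:reduce} we may assume that they are reflecting. With $b_i=\E K_i$, the wealth (\ref{eq:wealth}) is at most
\[
\Big(B-\sum_ib_i\Big)+\sum_i\overline V{}^i(b_i),
\]
and the first term is non-negative. Apply Theorem~\ref{thm:main} to each company with $b_i>0$. When $b_i=0$, use the trivial inequalities $\overline V{}^i(0)\le V^i(0)\le V^i_k(0)$. This proves (i), (ii) and (iii).

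For (iv) it suffices, by (i), to show that $U^0(B)\ge\overline U_1(B)-\Theta$. Put $f_i(x)=V^i(x)-x$, so that $-x\le f_i(x)\le\Theta$ and $f_i(0)\ge0$. Take one-round policies with $\sum_i\E K_i\le B$. Lemma~\ref{lem:round} gives discrete random variables $C_i$ with
\[
\sum_i(\E G_i-\E K_i)\le\sum_i\E f_i(C_i)+n\varepsilon,\qquad \sum_i\E C_i\le B+n\varepsilon .
\]
Replace each $C_i$ by $0$ on an independent event of probability $n\varepsilon/(B+n\varepsilon)$, and also whenever it exceeds a large constant. Then $\sum_i\E C_i\le B$, and each $C_i$ takes finitely many values. The loss in $\E f_i(C_i)$ is at most $\Theta$ times the probability of a replacement, which can be made arbitrarily small.

Now maximize $\sum_i\E f_i(C_i)$ over all laws on these finite sets, subject to $\sum_i\E C_i\le B$. This linear program has $n+1$ constraints besides non-negativity. So it has a solution with at most $n+1$ positive weights, in which at most one $C_i$ is random. Setting that $C_i$ to zero respects the budget and loses at most $\Theta$. Letting $\varepsilon\downarrow0$ proves (iv).

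For sharpness, take $n=1$ and $B=b$. Use the example of Proposition~\ref{prop:sharp} with $\sigma=0$ for (i) and (ii), and that of Proposition~\ref{prop:half} for (iii). The reflecting policies in those proofs satisfy (\ref{eq:hard}), so their proceeds are lower bounds for $U(B)$. These proceeds tend to infinity as $\eta\downarrow0$ or $H\to\infty$, while $B$ stays fixed. Since $\overline U_k(B)\le B+V_k(B)$ and $U^0(B)\le B+V(B)\le B+V_1(B)$, the limiting bounds on the ratios are unchanged.
\end{proof}

\begin{remark}\label{rem:large}
In a large fund of independent and identical companies, the guarantee of Theorem~\ref{thm:main}(i) is asymptotically compatible with (\ref{eq:hard}). Let $B=nb$, and run independent copies of a $k$-round policy with $\E K<b$. If a payment would breach (\ref{eq:hard}), close all the companies instead of making it. The expected proceeds per company are at least $\E[G_1;\sum_iK_i\le nb]$, computed for the original copies. By the law of large numbers and Fatou's lemma, the lower limit of this quantity is at least $\E G_1$. By concavity of $V_k$, the supremum of $\E G_1$ over such policies is $V_k(b)\ge\rho_k\overline V(b)$.
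\end{remark}

We close this section with one company and a price for capital in place of a budget. For $\phi>0$ define
\[
I(\phi)\triangleq\sup\{\E G-\phi\,\E K:\ \E K<\infty\},\qquad V^*(\phi)\triangleq\sup_{x\ge0}\big(V(x)-\phi x\big).
\]
For the harvesting reward, $I(\phi)$ is the value at zero capital of the dividend problem with optional injections at unit cost $\phi$, and $V^*$ is the Legendre transform of de Finetti's value function. The two classical problems control each other for every L\'evy process.

\begin{corollary}\label{cor}
Assume (\ref{eq:N}) and let $\phi\ge1$. Then
\[
V^*(\phi)\le I(\phi)\le\frac{e}{e-1}\,V^*\Big(\frac{e-1}{e}\,\phi\Big).
\]
Moreover, $I(\phi)=0$ if and only if $V(x)\le\phi x$ for all $x>0$.
\end{corollary}

\begin{proof}
The first inequality is immediate. By Lemma~\ref{lem:reduce}, $I(\phi)\le\sup_{b\ge0}(\overline V(b)-\phi b)$. Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:round} give
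\[
\rho_1\overline V(b)\le V_1(b)\le V^*(\rho_1\phi)+\rho_1\phi b,
\]
which proves the second inequality. If $I(\phi)=0$, then $V(x)\le\phi x$ by the first inequality. Conversely, if $V(x)\le\phi x$ for all $x>0$, Theorem~\ref{thm:main}(iii) gives $\overline V(b)\le\phi(x+b)$. Letting $x\downarrow0$ shows that $I(\phi)\le0$, and $I(\phi)\ge0$ always holds.
\end{proof}

The last statement decides when it pays to put capital into an empty company. For Brownian motion this criterion is due to L{\o}kka and Zervos \cite{LZ}; for spectrally negative processes see \cite{GK,LP}.

\section{Concluding Remarks}

In a L\'evy model the benefit of just-in-time financing is bounded, whatever the jumps, the discount rate and the monotone exit reward. For a given expected outlay, it raises the optimal proceeds by at most about $58\%$ over one round, $36\%$ over two rounds and $27\%$ over three. The bound is approached by companies whose worth lies in a rare breakthrough, which are the companies that the model of \cite{BE} was built to describe.

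Some assumption like stationarity of the increments is needed. Suppose that, with probability $\varepsilon$, a company loses $1/\varepsilon$ at time $1$ and gains $H/\varepsilon$ at time $2$, and that otherwise nothing happens. Suppose also that the event is revealed only at time $1$. With the harvesting reward, reflection earns $e^{-2\alpha}H$ for an expected outlay below $1$. By Markov's inequality, one round with mean at most $1$ earns at most $1+\varepsilon H$. The ratio is unbounded. So a gain from staging that exceeds our bounds must come from something outside the model, such as learning about the company or the incentives of its founder.

One question remains open. For $k\ge2$ our guarantee concerns the expected outlay, and it extends to the almost sure constraint (\ref{eq:hard}) in the limit described in Remark~\ref{rem:large}. We do not know the best constant for $k\ge2$ when the $k$-round policy must itself satisfy (\ref{eq:hard}) in a small or strongly dependent fund.

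\end{document}
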